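# Maximal Ancillarity, Overlapping Samples, and the Rigidity of Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nuisance is the density of a $d$-dimensional noise, every sample size offers many maximal ancillary $\sigma$-fields. Hallin, Werker and Zhou choose among them by looking at their limit. We ask whether the choices made for two overlapping samples can be ancillary *together*, as univariate ranks are. We show that two permutation-invariant maximal ancillary $\sigma$-fields, on distinct samples sharing even one observation, are jointly ancillary only if both are generated by the ordinary ranks of a single real function of the observations. Every increasing sequence of permutation-invariant ancillary $\sigma$-fields, maximal or not, also consists of rank events of one function. Under shift invariance, that function depends on one linear projection only. For $d\ge2$, the resulting conflict with semiparametric efficiency persists in large samples. If an efficient shift-invariant rule ranks $n$ observations, the order it gives to $\rho n$ of them cannot be predicted from those observations with asymptotic probability above $\rho$. This constant is sharp, and it implies that joint ancillarity fails by at least $1-\rho$ in total variation. A sequence of maximal ancillary $\sigma$-fields can be any three of increasing, permutation-invariant, shift-invariant and efficient, but for $d\ge 2$ never all four.

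## 1. Introduction

In an unspecified density model, the residuals $Z_1,Z_2,\dots$ computed at the true value of the parameter of interest are i.i.d. in $\mathbb R^d$, and their density $f$ is the nuisance. Exact inference then rests on ancillary $\sigma$-fields, whose events have the same probability under every $f$.

### 1.1. Ancillarity across subsamples

Maximal ancillary $\sigma$-fields are not unique (Basu, 1959). Hallin, Werker and Zhou (2026), henceforth HWZ, propose to use those sequences that converge to the $\sigma$-field $\mathcal B^\ddagger$ generated by the bridges of a limiting Brownian drift experiment. They call such sequences *strongly maximal*, and show that center-outward ranks and signs provide one.

The limit $\mathcal B^\ddagger$ has a property that their definition does not require for finite $n$. A subsample corresponds to a subinterval of $[0,1]$, and the bridge over a subinterval is a function of the bridge over $[0,1]$. In the limit, therefore, the ancillary $\sigma$-fields of all subsamples are jointly ancillary. Our question is which finite-sample ancillary $\sigma$-fields share this property.

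**Example 1.1.** A trial is analyzed after $m$ observations and again after $n$. For $d=1$, the joint law of the two rank vectors is free of $f$, so exact joint critical values exist. The same fact underlies rank-based comparisons of several treatments with one control, and ranks in moving windows. For $d\ge2$, the ranks of one coordinate keep this property but ignore the other coordinates. One would like multivariate ranks that keep it and are efficient.

### 1.2. Ranks, linear orders, and agreement

Bell (1964) characterized univariate rank statistics by *strong* distribution-freeness, which also constrains laws under alternatives and presupposes the order of the real line. Here only null laws are constrained, and the existence of an order is the conclusion.

The closest results are combinatorial. Infinite structures whose substructures of each finite size are all isomorphic are governed by a linear order (see Fraïssé, 2000). The associated groups were classified by Cameron (1976) and Atkinson and Beals (2001). Ackerman et al. (2017) use Cameron's theorem to find the countable structures whose isomorphism class carries a unique exchangeable law. Coregliano and Razborov (2020) study a related property, unique inducibility, and announce a description of it for binary relations. Section 3 builds on this tradition. Those works concern relations on all subsets of a large or infinite set, whereas Theorems 2.1 and 4.1 concern just two samples. To our knowledge, neither that question nor its link with efficiency has been studied.

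Two techniques are borrowed. Ramsey's theorem is used to reduce general rules to ordinal ones in Moran, Snir and Manber (1985), and is combined with Lebesgue points in, for instance, Cristi, Kong and Zhang (2026). Lemma 4.2 adapts plurality decoding from direct product testing (Dinur and Goldenberg, 2008; Impagliazzo, Kabanets and Wigderson, 2012).

### 1.3. Outline of the paper

Section 2 determines when maximal ancillary $\sigma$-fields on two overlapping samples are jointly ancillary. Section 3 drops maximality and classifies increasing sequences. Section 4 proves the sharp large-sample bound. Section 5 applies the results to center-outward ranks and gives an efficient sequential version of them. The appendix states the published theorems we use.

## 2. Maximal ancillary $\sigma$-fields on overlapping samples

### 2.1. Ranking rules

Let $\mathcal F$ be the set of positive densities on $\mathbb R^d$. It is dense in total variation among all densities, so ancillarity for $\mathcal F$ and for all densities coincide. Events and $\sigma$-fields are taken modulo Lebesgue null sets.

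Write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for the symmetric group, and $z_\pi=(z_{\pi(1)},\dots,z_{\pi(n)})$. The rank vector of $n$ distinct reals is $\operatorname{rk}(x_1,\dots,x_n)\in\mathfrak S_n$.

For a $\sigma$-field $\mathcal A$ of Borel subsets of $(\mathbb R^d)^n$ and a set $I$ of $n$ indices, $\mathcal A_I$ is its copy on the sample $Z_I=(Z_i)_{i\in I}$. Call $\mathcal A$ *symmetric* if every map $z\mapsto z_\pi$ sends it onto itself. Call it *shift-invariant* if every map $(z_i)\mapsto(z_i+v)$, $v\in\mathbb R^d$, does.

A *ranking rule* is a measurable map $R=(R_1,\dots,R_n):(\mathbb R^d)^n\to\mathfrak S_n$ with $R(z_\pi)=R(z)\circ\pi$ a.e. By exchangeability, $R$ is uniformly distributed and independent of the sample sorted by $R$. Replacing $R$ by $\sigma\circ R$, with $\sigma$ fixed, is a *renumbering*.

An *ordering function* is a measurable $T:\mathbb R^d\to\mathbb R$ whose level sets are null. The *$T$-ranks* are $\operatorname{rk}(T(Z_1),\dots,T(Z_n))$.

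The following consequences of completeness are essentially classical.

**Lemma 2.1.** *Let $\mathcal A$ be ancillary for sample size $n$.*

1. *It has at most $n!$ atoms, and is maximal if and only if it has $n!$. In that case almost every orbit $\{z_\pi:\pi\in\mathfrak S_n\}$ meets each atom once.*
2. *It is maximal and symmetric if and only if it is generated by a ranking rule.*
3. *If it is shift-invariant, so is each of its atoms.*

**Proof.** By (A1), an event $A$ is ancillary if and only if $\#\{\pi:z_\pi\in A\}$ is a.e. a constant $k$, and then it has probability $k/n!$. If $k>1$, split $A$ into $k$ ancillary events according to the lexicographic position of $z$ among the $k$ points of its orbit in $A$. This proves part 1.

If $\mathcal A$ is maximal and symmetric, fix an atom $A_0$ and define $R(z)$ by $z_{R(z)^{-1}}\in A_0$. This is a ranking rule whose level sets are the atoms. The converse in part 2 follows from part 1.

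Finally, shifts define a homomorphism from the divisible group $\mathbb R^d$ to the finite group of permutations of the atoms. Such a homomorphism is trivial. $\square$

### 2.2. From arbitrary statistics to univariate ranks

Any finitely many discrete statistics behave, under suitable densities, like functions of univariate ranks. For a tuple $\mathbf i$ of distinct indices, let $r(\mathbf i)$ be the rank vector of the first coordinates of $Z_{\mathbf i}$.

**Lemma 2.2.** *Let $h_j$, $j\le p$, be measurable maps from $(\mathbb R^d)^{n_j}$ to finite sets, and let $N\ge\max n_j$. There are maps $\varphi_j$ on $\mathfrak S_{n_j}$ and densities $g_k\in\mathcal F$ such that, as $k\to\infty$,*
$$
\mathrm P_{g_k}\big(h_j(Z_{\mathbf i})=\varphi_j(r(\mathbf i))\text{ for all }j\text{ and all }n_j\text{-tuples }\mathbf i\text{ of distinct indices in }[N]\big)\to1 .
$$

**Proof.** Fix $k\ge N$ and take $M$ large. Choose $z_1,\dots,z_M$ with increasing first coordinates so that, for each $j$, every $n_j$-tuple of distinct points is a density point of the level set of $h_j$ containing it. Almost every choice will do.

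Color each set $\{i_1<\dots<i_{n_j}\}$ by the map $\sigma\mapsto h_j(z_{i_{\sigma(1)}},\dots,z_{i_{\sigma(n_j)}})$. By Ramsey's theorem, for $M$ large enough there are $k$ points on which each of the $p$ colorings is constant. Call the colors $\varphi_j$.

Consider the uniform density on the union of the cubes of side $\delta$ centered at these $k$ points. With probability at least $1-N^2/k$, the $N$ observations fall in different cubes. Given this, the required identities hold with probability tending to one as $\delta\to0$. Take $\delta$ small and mix in a small Gaussian component to obtain $g_k$. There are finitely many possible $(\varphi_j)$, so along a subsequence they do not depend on $k$. $\square$

Suppose $h_j$ names the atoms of a maximal ancillary $\sigma$-field. Then $\varphi_j$ is a bijection, by part 1 of Lemma 2.1. Hence $\varphi_j^{-1}\circ h_j$ is a permutation-valued statistic that generates this $\sigma$-field and equals $r$ with $\mathrm P_{g_k}$-probability tending to one. If $h_j$ is a ranking rule, equivariance gives $\varphi_j(\sigma)=\varphi_j(\mathrm{id})\circ\sigma$, so the new statistic is a renumbering of $h_j$.

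We also need an extremal property of $T$-ranks, in the spirit of Border's (1991) inequalities for auctions.

**Lemma 2.3.** *Let $R$ be a ranking rule with $n\ge2$, fix $f\in\mathcal F$, and put $u(z)=\mathrm P(R_2<R_1\mid Z_1=z)$. Then $\mathrm Eu(Z_1)^2\le1/3$. If equality holds, $u$ is an ordering function and $R$ equals the $u$-ranks.*

**Proof.** Let $U_i=u(Z_i)$, with quantile function $Q$. Then
$$
\mathrm EU_1^2=\tfrac12\mathrm E\big[U_1\mathbf 1_{R_2<R_1}+U_2\mathbf 1_{R_1<R_2}\big]\le\tfrac12\mathrm E\max(U_1,U_2)=\int_0^1tQ(t)\,dt\le\big(\mathrm EU_1^2/3\big)^{1/2}.
$$
If $\mathrm EU_1^2=1/3$, equality in the last step gives $Q(t)=t$. Equality in the first inequality gives $\{R_2<R_1\}=\{U_2<U_1\}$. Equivariance extends this to all pairs. $\square$

### 2.3. Joint ancillarity

**Theorem 2.1.** *Let $I\ne J$ be finite index sets, each with at least two elements, and suppose $I\cap J\neq\emptyset$. Let $\mathcal A$ and $\mathcal A'$ be symmetric maximal ancillary $\sigma$-fields for sample sizes $|I|$ and $|J|$. Then $\mathcal A_I\vee\mathcal A'_J$ is ancillary if and only if both are generated by the $T$-ranks for one and the same ordering function $T$.*

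**Proof.** Sufficiency holds because the $T$-ranks of $Z_{I\cup J}$ are ancillary.

For necessity, take ranking rules $R$ and $R'$ generating the two $\sigma$-fields, renumbered as after Lemma 2.2. Index their components by $I$ and $J$. Their joint law is the same under $f$ as under each $g_k$. It is therefore the law of $(\operatorname{rk}V_I,\operatorname{rk}V_J)$, where the $V_i$ are i.i.d. uniform. Let $u,u'$ be the functions that Lemma 2.3 associates with $R,R'$.

*Case 1: $|I\cap J|=1$.* Say $I\cap J=\{1\}$, $2\in I$ and $3\in J$. The two rules are independent given $Z_1$, so
$$
\mathrm E[u(Z_1)u'(Z_1)]=\mathrm P(R_2<R_1,\ R'_3<R'_1)=\mathrm P(V_2<V_1,\ V_3<V_1)=1/3 .
$$
By Lemma 2.3 and the Cauchy–Schwarz inequality, $u=u'$ and both attain the bound. Take $T=u$.

*Case 2: $|I\cap J|\ge2$.* Exchanging $I$ and $J$ if necessary, say $1,2\in I\cap J$ and $3\in I\setminus J$. The joint law shows that $\{R_2<R_1\}=\{R'_2<R'_1\}$ a.s. So this event does not depend on $Z_3$. By equivariance of $R$ it depends on no $Z_i$ with $i\in I\setminus\{1,2\}$, and is thus a function of $(Z_1,Z_2)$. Consequently
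$$
\mathrm Eu(Z_1)^2=\mathrm P(R_2<R_1,\ R_3<R_1)=1/3,
$$
and $R$ equals the $u$-ranks. The rule $R'$ orders one pair according to $u$, hence every pair. $\square$

Symmetry cannot simply be omitted, as the sequential ranks of Section 5 show. For moving windows, however, it is not needed.

**Proposition 2.1.** *Let $\mathcal A$ be any maximal ancillary $\sigma$-field for sample size $n\ge2$. If $\mathcal A_{\{1,\dots,n\}}\vee\mathcal A_{\{2,\dots,n+1\}}$ is ancillary, then $\mathcal A$ is generated by the $T$-ranks for some $T$.*

**Proof.** For $n=2$, the transposition exchanges the two atoms, so Theorem 2.1 applies.

Let $n\ge3$, index the observations by $\mathbb Z$, and label the atoms by permutations as after Lemma 2.2. The labels of two consecutive windows are then distributed as the rank vectors of two consecutive windows of i.i.d. uniform $V_i$. In particular, all windows containing two given indices order them alike. Write $\prec$ for this comparison.

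For $0<j-i<n$, the event $\{i\prec j\}$ is determined both by the window ending at $j$ and by the window starting at $i$. It is thus a function of $Z_i,\dots,Z_j$.

The event $\{1\prec2\}$ generates a maximal ancillary $\sigma$-field for two observations, jointly ancillary with its shift $\{2\prec3\}$. By the case $n=2$, neighbors are compared according to the values $U_i=T(Z_i)$ of some $T$. We may take the $U_i$ uniform under a fixed $f$. For $b=\mathbf 1_{i\prec j}$, it follows that
$$
\mathrm E[U_ib]=\mathrm P(i-1\prec i,\ i\prec j),\qquad \mathrm E[U_jb]=\mathrm P(j+1\prec j,\ i\prec j).
$$
Each of these events is determined by two consecutive windows, so it has the same probability as for the $V_i$. Therefore
$$
\mathrm E[(U_j-U_i)b]=\mathrm E(V_j-V_i)_+=\mathrm E(U_j-U_i)_+ ,
$$
which forces $b=\mathbf 1_{U_i<U_j}$. $\square$

## 3. Increasing sequences of ancillary $\sigma$-fields

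A sequence $(\mathcal A^{(n)})$ is *increasing* if $\mathcal A^{(n)}_{[n]}\subseteq\mathcal A^{(n+1)}_{[n+1]}$ for all $n$. One might hope that giving up maximality produces increasing symmetric sequences of a new kind. It does not.

### 3.1. Representation by one ordering function

**Theorem 3.1.** *For every increasing sequence of symmetric ancillary $\sigma$-fields $\mathcal A^{(n)}$, there is an ordering function $T$ such that each $\mathcal A^{(n)}$ is contained in the $\sigma$-field of the $T$-ranks.*

**Proof.** Let $h_n$ name the atoms of $\mathcal A^{(n)}$. Every $h_n(Z_{\mathbf i})$, with $\mathbf i$ a tuple of distinct indices in $[N]$, is $\mathcal A^{(N)}$-measurable. Apply Lemma 2.2 to $h_1,\dots,h_N$. Call $\sigma\in\mathfrak S_N$ *admissible* if
$$
h_n(Z_{\mathbf i})=\varphi_n\big(\operatorname{rk}(\sigma(i_1),\dots,\sigma(i_n))\big)\quad\text{for all }n\le N\text{ and all such }\mathbf i .
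$$
The event that an admissible $\sigma$ exists belongs to $\mathcal A^{(N)}$, and its $\mathrm P_{g_k}$-probability tends to one. By ancillarity it is almost sure. If $\varphi_1,\dots,\varphi_N$ have this property for $N$, the first $N-1$ of them have it for $N-1$. By König's lemma, one sequence $(\varphi_n)$ works for all $N$.

Fix $f$. Given the data, draw $\sigma$ uniformly among the admissible permutations. The pairs $(Z_i,\sigma(i)/N)$, $i\le N$, are exchangeable. Along a subsequence, they converge in distribution to an infinite exchangeable sequence $(Z_i,V_i)$. Here the $Z_i$ are i.i.d. with density $f$, the $V_i$ are i.i.d. uniform, and
$$
h_n(Z_1,\dots,Z_n)=\varphi_n(\operatorname{rk}(V_1,\dots,V_n))\quad\text{a.s., for all }n. \tag{3.1}
$$
To justify (3.1), note that $\operatorname{rk}$ is a.e. continuous. Also, the law of the $Z_i$ is fixed, so indicators of level sets of $h_n$ can be approximated in $L^1$ by continuous functions, uniformly in $N$.

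By de Finetti's theorem, the limit is a mixture of i.i.d. sequences. Almost every component has the same two marginals and satisfies (3.1). We may therefore assume the pairs are i.i.d. If $V_i=T(Z_i)$ for some $T$, we are done.

Otherwise, let $V_i'$ be a conditionally independent copy of $V_i$ given $Z_i$. Then $\mathrm P(V_i<V_i')>0$, and (3.1) remains true when $V_i$ is replaced by $V_i'$. Take $r\in\mathfrak S_n$, $k<n$ and $i=r^{-1}(k)$. With positive probability, $V_i<V_i'$, the rank vector is $r$, and exactly one other $V_j$ lies between $V_i$ and $V_i'$. Hence $\varphi_n(r)=\varphi_n((k\ k{+}1)\circ r)$. Adjacent transpositions generate $\mathfrak S_n$, so every $\varphi_n$ is constant. All $\mathcal A^{(n)}$ are then trivial, and any $T$ will do. $\square$

**Corollary 3.1.** *For all large $n$, such a sequence is trivial or is generated by one of the following, possibly up to reversal of the order:*

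- *the $T$-ranks, with the $a$ smallest merged and the $b$ largest merged, for fixed $a,b\ge1$;*
- *the cyclic order of $T(Z_1),\dots,T(Z_n)$.*

**Proof.** By symmetry, the atoms of $\mathcal A^{(n)}$ correspond to the cosets $H_n\sigma$ of a subgroup $H_n\le\mathfrak S_n$. Since the sequence increases, deleting one entry from an element of $H_{n+1}$ leaves a pattern in $H_n$. Apply (A3). $\square$

### 3.2. Shift invariance

When the residuals are defined only up to an unknown intercept, shift invariance is needed for an event to be observable.

**Theorem 3.2.** *If the $\sigma$-fields in Theorem 3.1 are also shift-invariant, there is a unit vector $a$ such that $\mathcal A^{(n)}\subseteq\sigma(a^\top Z_1,\dots,a^\top Z_n)$ for all $n$.*

**Proof.** Assume the sequence is not trivial. Take $T$ and $(\varphi_n)$ as above, with $T(Z_1)$ uniform under $f$. Let $c(z_1,z_2,z_3)\in\{\pm1\}$ be the cyclic orientation of $(T(z_1),T(z_2),T(z_3))$. We first show that $c$ is shift-invariant.

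Let $\Gamma$ be the group of permutations of $\mathbb Q$ that preserve $\varphi_n\circ\operatorname{rk}$ for every $n$. It is closed and contains all increasing bijections. It is a proper subgroup, because some $\varphi_n$ is nonconstant.

Fix $v$. Almost surely, the sets $\{T(Z_i)\}$ and $\{T(Z_i+v)\}$ both have the order type of $\mathbb Q$. By part 3 of Lemma 2.1, the correspondence $T(Z_i)\mapsto T(Z_i+v)$ defines an element of $\Gamma$. By (A2), it multiplies all cyclic orientations by one common sign. This sign is nonrandom, since disjoint triples are independent. Shifting twice by $v/2$ shows that it is $+1$.

Now regard $T$ as taking values in the circle $\mathbb R/\mathbb Z$. Let $\nu_v$ be the law of $T(Z_1-v)$, which is equivalent to Lebesgue measure. For a.e. $(z_0,z)$, the positively oriented arc from $T(z_0+v)$ to $T(z+v)$ has length
$$
\mathrm P\big(c(z_0+v,Z_1,z+v)=1\big)=\mathrm P\big(c(z_0,Z_1-v,z)=1\big).
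$$
The right side is the $\nu_v$-measure of the arc from $T(z_0)$ to $T(z)$. Fixing $z_0$, we obtain
$$
T(z+v)=\gamma_v(T(z))\quad\text{for a.e. }z,
$$
where $\gamma_v$ is a uniquely determined orientation-preserving homeomorphism of the circle.

Uniqueness gives $\gamma_{v+w}=\gamma_v\circ\gamma_w$. Translation is continuous in measure, so $\gamma_v\to\mathrm{id}$ in measure as $v\to0$. By monotonicity the convergence is uniform. Thus $\gamma$ is a continuous action of $\mathbb R^d$ on the circle.

By Fubini's theorem, there are $z_0,t_0$ with $T(z_0+v)=\gamma_v(t_0)$ for a.e. $v$. The stabilizer $\Lambda$ of $t_0$ is a closed subgroup, and the manifold $\mathbb R^d/\Lambda$ maps continuously and injectively into the circle. Its dimension is therefore at most one. So $\Lambda$ contains a hyperplane $a^\perp$, and $T(z)$ is a function of $a^\top z$. $\square$

**Corollary 3.2.** *If the $T$-ranks generate a shift-invariant $\sigma$-field for some $n\ge2$, they are the ranks of $a^\top Z_1,\dots,a^\top Z_n$ for some unit vector $a$.*

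**Proof.** By Lemma 2.1, shifts preserve the $T$-order of pairs. So the preceding proof applies to the $T$-ranks of all sample sizes, and each $\gamma_v$ now fixes the point $0$ of the circle. Since $T$ is nonconstant, $x\mapsto\gamma_{xa}(t_0)$ takes values in $(0,1)$ and $\Lambda\cap\mathbb Ra$ is discrete. This map is thus continuous and locally injective, hence strictly monotone. Replace $a$ by $-a$ if it decreases. $\square$

With Theorem 2.1, this characterizes the componentwise ranks of HWZ's Example 1.1. Up to the choice of a direction, they form the only increasing, symmetric, shift-invariant sequence of maximal ancillary $\sigma$-fields. For $d=1$, that sequence is unique.

## 4. Joint ancillarity and semiparametric efficiency

The results so far leave open whether efficient ranks come close to joint ancillarity in large samples. We now show that they do not.

### 4.1. Efficiency and consistency

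For $\eta\in L^2(f)$, let $\bar\eta_n=n^{-1}\sum_{i\le n}\eta(Z_i)$. The bridges generating $\mathcal B^\ddagger$ are the limits of
$$
B^{(n)}_\eta(u)=n^{-1/2}\sum_{i\le nu}\big(\eta(Z_i)-\bar\eta_n\big),\qquad 0<u<1 .
$$
Call $(\mathcal A^{(n)})$ *efficient at $f$* if
$$
\mathrm E\operatorname{Var}\big(B^{(n)}_\eta(u)\mid\mathcal A^{(n)}\big)\to0\quad\text{for all }\eta\text{ and }u. \tag{4.1}
$$
This is the Hájek representation property through which HWZ obtain strong maximality. Call ranking rules $R^{(n)}$ *consistent at $f$* if $q_n(R_1^{(n)})-Z_1\to0$ in probability for some maps $q_n:[n]\to\mathbb R^d$.

**Lemma 4.1.** *Ranking rules are efficient at $f$ if and only if they are consistent at $f$.*

**Proof.** Write $B^{(n)}_\eta(u)=\sum c_i\eta(Z_i)$, where $\sum c_i=0$ and $\sum c_i^2\to u(1-u)$. Since $R$ is uniform and independent of the sorted sample,
$$
\mathrm E\operatorname{Var}\big(B^{(n)}_\eta(u)\mid R\big)=\frac{\sum c_i^2}{n-1}\Big(n\,\mathrm E\operatorname{Var}(\eta(Z_1)\mid R_1)-\operatorname{Var}\eta(Z_1)\Big).
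$$
So (4.1) says that $\mathrm E\operatorname{Var}(\eta(Z_1)\mid R_1)\to0$. Taking for $\eta$ the arctangents of the coordinates yields consistency. Conversely, consistency gives this convergence for bounded continuous $\eta$, and these are dense in $L^2(f)$. $\square$

At Gaussian $f$, the same formula gives consistency as soon as (4.1) holds for one $u$ and for the coordinate functions. Efficiency in the Gaussian two-sample location problem is therefore enough for the negative results below.

We also note a sufficient condition for consistency: some function of $R_1^{(n)}$ converges in probability to a variable that determines $Z_1$. To see this, approximate the inverse map in probability by continuous maps.

### 4.2. A sharp bound on predicting the order of a subsample

Call $f$ *regular* if it is continuous, positive, and satisfies $\|\sqrt{f(\cdot+v)}-\sqrt f\|_2\le C|v|$. The last condition holds when the Fisher information for location is finite.

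**Theorem 4.1.** *Let $d\ge2$, and let $R^{(n)}$ be shift-invariant ranking rules that are efficient at a regular $f$. Let $m/n\to\rho\in(0,1)$. For any measurable maps $\pi_n:(\mathbb R^d)^m\to\mathfrak S_m$,*
$$
\limsup_{n\to\infty}\ \mathrm P_f\Big(\operatorname{rk}\big(R_1^{(n)},\dots,R_m^{(n)}\big)=\pi_n(Z_1,\dots,Z_m)\Big)\le\rho . \tag{4.2}
$$
*At the standard Gaussian $f$, there are such rules and maps for which the probability tends to $\rho$.*

For $d=1$ and ordinary ranks, the best prediction succeeds with probability one.

Write $R=R^{(n)}$, $K=[m]$, and $G$ for the event in (4.2). The proof starts from the fact that a subsample which predicts its own order also predicts nearly all other comparisons.

**Lemma 4.2.** *There is an ordering function $T_K$, depending measurably on $Z_K$, with the following property. For each $\varepsilon\in(0,1)$ there is an event $G^\varepsilon\subseteq G$ with $\mathrm P(G\setminus G^\varepsilon)\le\varepsilon$ such that, for distinct $i,j\in[n]\setminus K$,*
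$$
\mathrm P\big(G^\varepsilon,\ R\text{ and }T_K\text{ order }Z_i,Z_j\text{ differently}\big)\le\frac{10}{\varepsilon^2}\Big(\frac1m+\frac1{n-m}\Big).
$$

**Proof.** For $i>m$, let $\kappa_i=\#\{k\in K:R_k<R_i\}$. Put
$$
p=\mathrm P(G\mid Z_K),\qquad p_l(z)=\mathrm P(G,\ \kappa_i=l\mid Z_K,\ Z_i=z),\qquad p'=\sum_lp_l .
$$
These do not depend on $i$. Let $b(z)$ be the smallest $l$ maximizing $p_l(z)$, and let $G^\varepsilon=G\cap\{p\ge\varepsilon\}$. Then $\mathrm P(G\setminus G^\varepsilon)\le\varepsilon$.

Redraw $Z_{m+2},\dots,Z_n$ independently to obtain a second ranking $\tilde R$. If two orders of $[m+1]$ differ on some pair, only the removal of a member of that pair can make them equal. By exchangeability, the probability that $R$ and $\tilde R$ order $[m]$ alike but $[m+1]$ differently is thus at most $2/(m+1)$. Evaluating $p_l$ and $p'$ at $Z_{m+1}$, we get
$$
\mathrm E\big[p'(p'-\max_lp_l)\big]\le\mathrm E\Big[p'^2-\sum_lp_l^2\Big]\le\frac2{m+1}.
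$$

Given $Z_K$, the variables $p'(Z_i)-p$, $i>m$, are projections of $\mathbf 1_G$ on mutually orthogonal spaces. Bessel's inequality gives $\mathrm E(p'-p)^2\le1/(n-m)$. Splitting according to whether $p'\ge\varepsilon/2$,
$$
\mathrm P\big(G^\varepsilon,\ \kappa_i\ne b(Z_i)\big)=\mathrm E\big[(p'-\max_lp_l)\mathbf 1_{p\ge\varepsilon}\big]\le\frac4{\varepsilon(m+1)}+\frac4{\varepsilon^2(n-m)} .
$$

Define $T_K(z)$ as $b(z)$ plus the standard normal distribution function of the first coordinate of $z$. If $\kappa_i=b(Z_i)$, $\kappa_j=b(Z_j)$ and $\kappa_i\ne\kappa_j$, then $R$ and $T_K$ order the pair alike. Since $R$ is uniform, $\mathrm P(\kappa_i=\kappa_j)=2/(m+2)$. Adding the three bounds proves the claim. $\square$

**Proof of Theorem 4.1.** Suppose that $\mathrm P(G)\to\rho'>\rho$ along a subsequence, to which we restrict attention. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

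For two orderings $S,S'$ of the sample, let $X_L(S,S')$ count the pairs in $L\subseteq[n]$ that they order differently. For ordering functions, let $D(S,S')$ be the probability that they order two fresh observations differently. Both quantities satisfy the triangle inequality.

We use one elementary fact repeatedly. Let $X$ be a sum of indicators indexed by pairs in $[n]$, where indicators of disjoint pairs are nonpositively correlated. Then $\operatorname{Var}X\le2n\,\mathrm EX$, and Chebyshev's inequality gives
$$
\mathrm P(X\le Cn)\ge c\quad\Longrightarrow\quad\mathrm EX\le\max(2C,8/c)\,n. \tag{4.3}
$$

*Step 1: with probability bounded away from zero, $R$ nearly follows a nonrandom ordering function.*

Choose integers $s,t$ with $\rho<s/t<\rho'$. Take $t$ disjoint blocks in $[n]$, each of size $\lceil m/s\rceil$. The remaining set $L$ has at least $cn$ elements.

For each $s$-subset $\alpha$ of $[t]$, choose $m$ indices from the blocks named by $\alpha$. Let $G_\alpha$ and $T_\alpha$ be the analogues of $G$ and $T_K$ for these indices. By exchangeability, $\mathrm P(G_\alpha)=\mathrm P(G)$. So, with probability at least $c$, the fraction of $\alpha$ for which $G_\alpha$ occurs exceeds $s/t$.

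Each block belongs to exactly a fraction $s/t$ of the sets $\alpha$. Hence there is a nonrandom, nonempty family $\mathcal C$ with
$$
\bigcap_{\alpha\in\mathcal C}\alpha=\emptyset,\qquad\mathrm P\Big(\bigcap_{\alpha\in\mathcal C}G_\alpha\Big)\ge c .
$$
Apply Lemma 4.2 with a small fixed $\varepsilon$, and then Markov's inequality. The event
$$
H_0=\{X_L(R,T_\alpha)\le Cn\text{ for all }\alpha\in\mathcal C\}
$$
has probability at least some $c_0>0$.

Let $Y=(Y_1,\dots,Y_t)$ be the data in the blocks, and let $H=\{y:\mathrm P(H_0\mid Y=y)\ge c_0/2\}$. Then $\mathrm P(Y\in H)\ge c_0/2$. Given $Y$, the $T_\alpha$ are fixed and $Z_L$ is an i.i.d. sample. So (4.3) yields
$$
D(T_\alpha,T_\beta)\le C/n\quad\text{for all }\alpha,\beta\in\mathcal C,\text{ whenever }Y\in H. \tag{4.4}
$$

Let $Y'$ be an independent copy of $Y$. Form the $2^t$ vectors that take each block from either $Y$ or $Y'$. By $t$ applications of the Cauchy–Schwarz inequality, all of them lie in $H$ with probability at least $(c_0/2)^{2^t}$.

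On that event, pass from $Y$ to $Y'$ one block at a time. At each change, some $\beta\in\mathcal C$ omits the block, so $T_\beta$ is unchanged. By (4.4), a given $T_\alpha$ moves by at most $C/n$ in the distance $D$ at each change. Fixing a suitable value of $Y'$, we obtain a nonrandom ordering function $T=T_n$ with
$$
\mathrm P\big(Y\in H,\ D(T_\alpha,T)\le C/n\big)\ge c .
$$

Given such a $Y$, the count $X_L(T_\alpha,T)$ has mean at most $Cn$. Markov's inequality and the definition of $H$ give $\mathrm P(X_L(R,T)\le Cn)\ge c$. Since $T$ is nonrandom, exchangeability lets us replace $L$ by a uniformly drawn subset of the same size. Applying (4.3) conditionally on the data, we conclude that
$$
\mathrm P\big(X_{[n]}(R,T)\le Cn\big)\ge c. \tag{4.5}
$$

*Step 2: the order defined by $T$ is nearly shift-invariant.*

Put $w=n^{-1/2}$ and $T_v=T(\cdot+v)$. By regularity, shifting the sample by $v$ changes its law by at most $C|v|/w$ in total variation. Since $R$ is shift-invariant, (4.5) holds with $T_v$ in place of $T$, uniformly over $|v|\le c_1w$ for some $c_1>0$.

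Among any $k=\lceil2/c\rceil$ events of probability at least $c$, some two have an intersection of probability at least $k^{-2}$. By (4.3), among any $k$ shifts of length at most $c_1w$, some two therefore satisfy $D(T_v,T_{v'})\le C_1/n$, for a fixed $C_1$.

The map $v\mapsto D(T,T_v)$ is continuous. If it reached $2kC_1/n$ on the ball $|v|\le c_1w$, it would take there all the values $2jC_1/n$, $1\le j\le k$. The corresponding $k$ shifts would contradict the previous paragraph. Hence $D(T,T_v)\le C/n$ on that ball.

Let $\chi(x,z)=\mathbf 1_{T(z)<T(x)}$, and let $\mathbb B_r$ be the centered ball of radius $r$. The density $f$ is bounded below on balls. Splitting a shift into $O(\sqrt n)$ equal steps gives, for each fixed $r$,
$$
\iint_{\mathbb B_r\times\mathbb B_r}|\chi(x+v,z+v)-\chi(x,z)|\,dx\,dz\le C_rw\qquad(|v|\le r). \tag{4.6}
$$

*Step 3: consistency gives a set of small diameter and volume at least $cw$ on which the order varies little.*

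Let $U(x)=\int\chi(x,z)f(z)\,dz$, and let $N$ be the $T$-rank of $Z_1$. Given $Z_1$, the variable $N-1$ is binomial with parameters $n-1$ and $U(Z_1)$.

The absolute differences between the $R$-ranks and the $T$-ranks sum to at most $2X_{[n]}(R,T)$. By (4.5) and exchangeability, $\mathrm P(R_1=N+j)\ge c$ for some integer $j=j_n$. By consistency, there are $0<\delta_n\to0$ with
$$
\mathrm P\big(R_1=N+j,\ |Z_1-q_n(N+j)|\le\delta_n\big)\ge c .
$$

For a fixed $r$, define
$$
e(x)=\int_{\mathbb B_{r+1}}\int_{\mathbb B_{r+2}}|\chi(x+v,z+v)-\chi(x,z)|\,dz\,dv .
$$
By (4.6), $\int_{\mathbb B_r}e\le Cw$. Choose $r$ large, then $C$ large, and $\epsilon$ small. The four conditions
$$
|Z_1|\le r,\qquad e(Z_1)\le Cw,\qquad|U(Z_1)-N/n|\le Cw,\qquad\epsilon\le N/n\le1-\epsilon
$$
then hold with probability as close to one as we wish. So there is an integer $l\in[\epsilon n,(1-\epsilon)n]$ with $\mathrm P(Z_1\in A\mid N=l)\ge c$, where
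$$
A=\{x\in\mathbb B_r:\ |x-q_n(l+j)|\le\delta_n,\ \ e(x)\le Cw,\ \ |U(x)-l/n|\le Cw\}.
$$

The conditional density of $Z_1$ given $N=l$ is $n\binom{n-1}{l-1}U^{l-1}(1-U)^{n-l}f$. On $\mathbb B_r$ this is at most $C\sqrt n$. Therefore
$$
\operatorname{vol}(A)\ge cw,\qquad\operatorname{diam}(A)\le2\delta_n .
$$

*Step 4: such a set cannot exist when $d\ge2$.*

Let $W(x)=\int_{\mathbb B_1}\chi(x,z)\,dz$. Fix $x_0\in A$. Let $y=x_1-x_0$ with $x_1\in A$. Writing $x=x_0+v$ and shifting $z$ by $v$, we obtain
$$
\int_{\mathbb B_1}|W(x+y)-W(x)|\,dx\le e(x_0)+e(x_1)+C\int_{\mathbb B_{r+2}}|\chi(x_1,z)-\chi(x_0,z)|\,dz\le Cw ,
$$
because the last integral is at most $C|U(x_1)-U(x_0)|$.

Put $\ell=\lfloor1/(4\delta_n)\rfloor$, which tends to infinity. The dilated set $A'=\ell(A-x_0)$ lies in $\mathbb B_{1/2}$ and has volume at least $c\ell^dw$. Telescoping over $\ell$ steps gives
$$
\int_{\mathbb B_{1/2}}|W(x+y)-W(x)|\,dx\le C\ell w\qquad(y\in A'). \tag{4.7}
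$$

Since $T$ has null level sets, $W$ maps Lebesgue measure on $\mathbb B_1$ to Lebesgue measure on an interval. Hence
$$
\int_{A'}|W(x+y)-W(x)|\,dy\ge\operatorname{vol}(A')^2/4\qquad(x\in\mathbb B_{1/2}). \tag{4.8}
$$
Integrating (4.7) over $y$ and (4.8) over $x$ gives $\operatorname{vol}(A')\le C\ell w$. Thus $\ell^{d-1}\le C$, a contradiction. This proves (4.2).

*Sharpness.* Let $T_0$ map each coordinate to $(0,1)$ by the normal distribution function and then interleave the binary digits. This function is injective and a.e. continuous.

Let $Z^*$ be the observation with the smallest first coordinate, and put $\delta=n^{-1/4}$. Define, with coordinatewise integer parts,
$$
\hat\mu=Z^*+\delta\big\lfloor(\bar Z_n-Z^*)/\delta\big\rfloor .
$$
Let $R^{(n)}$ be the ranks of the values $T_0(Z_i-\hat\mu)$. This is a shift-invariant ranking rule.

Under the standard Gaussian law, $\hat\mu\to0$ in probability. So $R_1^{(n)}/n\to F(T_0(Z_1))$ in probability, where $F$ is the distribution function of $T_0(Z_1)$. The limit determines $Z_1$ a.s., and the rule is efficient.

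Let $\pi_n$ be the same construction, with the same $\delta$, applied to $Z_1,\dots,Z_m$. With probability $m/n$ it uses the same $Z^*$. Both $\bar Z_m/\delta$ and $\bar Z_n/\delta$ are $O_{\mathrm P}(n^{-1/4})$. The coordinates of $Z^*$ have unimodal densities bounded by $O(\sqrt{\log n})$, so the fractional part of each coordinate of $Z^*/\delta$ is asymptotically uniform. The probability of using the same $Z^*$ but different integer parts thus tends to zero. Hence $\mathrm P(G)\ge m/n-o(1)$. $\square$

**Corollary 4.1.** *Let $R^{(n)}$ and $f$ be as in Theorem 4.1. Let $J_n$ be finite index sets with $|J_n\cap[n]|/n\to\rho\in(0,1)$, and let $\mathcal A_n'$ be any maximal ancillary $\sigma$-field of the sample $Z_{J_n}$. Then*
$$
\liminf_{n\to\infty}\ \sup_{g\in\mathcal F}\ \sup_{A\in\sigma(R^{(n)})\vee\mathcal A_n'}|\mathrm P_g(A)-\mathrm P_f(A)|\ge1-\rho .
$$

**Proof.** For each $n$, label both $\sigma$-fields as after Lemma 2.2. Renumbering affects neither efficiency nor shift invariance. Let $A$ be the event that the two labelings order the common observations alike. Then $\sup_g\mathrm P_g(A)=1$.

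Given the common observations, the two orders are independent. So $\mathrm P_f(A)$ is at most the success probability of the best prediction of the first order from those observations. Apply (4.2). $\square$

The corollary concerns the whole joint $\sigma$-field, and $g$ may depend on $n$. It does not prevent particular linear rank statistics from having a distribution-free joint limit at each fixed density.

## 5. Application: center-outward ranks and their sequential version

Fix grids of $n$ distinct points $\mathfrak g_1,\dots,\mathfrak g_n$ whose empirical measures converge to the spherical uniform law. The center-outward ranks and signs are equivalent to the ranking rule $R^{(n)}$ that maximizes $\sum_i\langle Z_i,\mathfrak g_{R_i}\rangle$. A common shift adds a constant to this sum, so the rule is shift-invariant. By (A4) and Lemma 4.1, it is efficient at every regular $f$. For $d\ge2$, our results have three consequences.

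1. If the grid does not lie on a line, center-outward ranks are not jointly ancillary with any ranking rule on a different, overlapping sample of size at least two. Otherwise, by Theorem 2.1 and Corollary 3.2, the closed convex cone on which a given assignment is optimal would contain $(a^\perp)^n$. Comparing that assignment with its transpositions would make every $\mathfrak g_i-\mathfrak g_j$ parallel to $a$.
2. With an interim analysis halfway through the sample, the joint law of the two rank vectors varies with the density by at least $1/2-o(1)$ in total variation. No other efficient shift-invariant ranking rule escapes this bound.
3. In multiple-output regression, an increasing, symmetric, shift-invariant ancillary sequence sees only one projection $a^\top Z_i$. Every test based on it has power equal to its size against effects lying in $a^\perp$.

Each assumption behind this obstruction is needed.

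**Proposition 5.1.** *Let $d\ge2$. No sequence of ancillary $\sigma$-fields is increasing, symmetric, shift-invariant, and efficient at some $f$. For any three of these four properties, there is a sequence of maximal ancillary $\sigma$-fields having them, with efficiency (when required) at every regular $f$.*

**Proof.** Under the first three properties, take $a$ from Theorem 3.2 and a nonzero $\eta\in L^2(f)$ with $\mathrm E[\eta(Z_1)\mid a^\top Z_1]=0$. Then $\mathrm E[B_\eta^{(n)}(u)\mid\mathcal A^{(n)}]=0$, so (4.1) fails.

Center-outward ranks have all the properties except being increasing. First-coordinate ranks have all but efficiency. The $T_0$-ranks, with $T_0$ the digit-interleaving function above, have all but shift invariance.

It remains to give up symmetry. Let $S_i=R_i^{(i)}(Z_1,\dots,Z_i)$ be the center-outward label of $Z_i$ at the time it arrives. Let $\mathcal G_i$ be generated by the unordered set $\{Z_1,\dots,Z_i\}$ and by $Z_{i+1},Z_{i+2},\dots$. These $\sigma$-fields decrease.

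The variable $S_i$ is $\mathcal G_{i-1}$-measurable, and is uniform on $[i]$ given $\mathcal G_i$. So the $S_i$ are independent and uniform under every $f$. This is the classical argument for sequential ranks and conformal $p$-values (Barndorff-Nielsen, 1963; Vovk, Gammerman and Shafer, 2005). Thus $\sigma(S_1,\dots,S_n)$ is ancillary with $n!$ atoms, hence maximal. The sequence is increasing and shift-invariant.

For efficiency, assume $\mathrm E\eta(Z_1)=0$ and put $c_i=n^{-1/2}\mathbf 1_{i\le nu}$, with running means $\bar c_i$. The updating formula for covariances gives
$$
B_\eta^{(n)}(u)=\sum_{i=2}^n(c_i-\bar c_{i-1})\big(\eta(Z_i)-\bar\eta_i\big).
$$
The errors $\xi_i=\eta(Z_i)-\bar\eta_i-\mathrm E[\eta(Z_i)\mid S_i]$ are $\mathcal G_{i-1}$-measurable and centered given $\mathcal G_i$. They are therefore orthogonal. By the proof of Lemma 4.1, $\mathrm E\xi_i^2\to0$. The mean squared distance from $B_\eta^{(n)}(u)$ to $\sum_i(c_i-\bar c_{i-1})\mathrm E[\eta(Z_i)\mid S_i]$ is thus at most $n^{-1}\sum_{i\le n}\mathrm E\xi_i^2$, which tends to zero. $\square$

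## 6. Conclusions

The limiting $\sigma$-field $\mathcal B^\ddagger$ eliminates the nuisance from all subsamples at once. Among symmetric maximal ancillary $\sigma$-fields, only the ranks of one real function do so in finite samples, and two overlapping samples are enough to force this. Under shift invariance the function is linear, so in dimension $d\ge2$ efficiency is lost. Theorem 4.1 shows that large samples do not remove the conflict. For interim analyses, sequential center-outward ranks give exact joint null laws and full efficiency, at the price of depending on the order of arrival.

Two questions remain open. The constant $\rho$ in Theorem 4.1 is sharp, but we do not know whether $1-\rho$ is sharp in Corollary 4.1. We also have not classified jointly ancillary pairs of non-maximal $\sigma$-fields on two fixed samples.

## Appendix. Completeness, permutation groups, and center-outward consistency

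Besides textbook theorems, the proofs use the following results.

**(A1)** (Bell, Blackwell and Breiman, 1960.) A bounded symmetric function on $(\mathbb R^d)^n$ whose expectation under i.i.d. sampling is the same for all densities is a.e. constant.

**(A2)** (Cameron, 1976.) Consider a group of permutations of $\mathbb Q$ that is closed under pointwise convergence and contains all increasing bijections. It is either the full symmetric group or the automorphism group of the linear order, the betweenness relation, the cyclic order, or the separation relation. In the last four cases, each element preserves or reverses the cyclic order.

**(A3)** (Atkinson and Beals, 2001; see Lehtonen, 2016, Theorem 3.1.) Let $H_n\le\mathfrak S_n$ be subgroups whose union is closed under taking patterns. For all large $n$, the sequence $(H_n)$ is one of the following, possibly with the order reversal adjoined:

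- the groups permuting the first $a$ points among themselves and the last $b$ among themselves, and fixing the rest (with $a=b$ if the reversal is adjoined);
- the groups of cyclic shifts;
- the groups $\mathfrak S_n$.

**(A4)** (Hallin et al., 2021.) Let $f$ be continuous and positive. Its center-outward distribution function $\mathbf F_\pm$ is injective outside a null set, and $\max_{i\le n}\big|\mathfrak g_{R_i^{(n)}}-\mathbf F_\pm(Z_i)\big|\to0$ almost surely.
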